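# A Converse Theorem for Magnetic Mirror Descent in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnetic mirror descent (MMD) stores nothing but a policy, yet it converges in zero-sum self-play at every positive temperature. We prove a converse. We consider all small-step learners whose only state is the policy and whose expected update is smooth in the policy and affine in the action values, under nondegeneracy and boundary conditions that common regularized policy gradient methods meet. Games have finitely many private types, and the learner runs at each type with a fixed temperature. We show that:

1. A real-analytic learner converges in every such game if and only if it is mirror descent with a monotone magnet term. Every smooth learner not of this form cycles forever in some symmetric game, under shared-policy self-play started at its magnet. The cycling survives discretization and sampling noise when stepsizes are small enough.
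2. If the metric of a gradient method is not a Hessian, then at every small temperature some game with two types per player has a periodic orbit, possibly unstable, whose exploitability is bounded below independently of the temperature. For softmax policy gradient, 3×3 matrix games suffice.
3. MMD's quadratic dependence on the inverse temperature is optimal for the local rate of differentiable, simultaneous, time-invariant, memoryless updates that compute quantal response equilibria.

## 1 Introduction

Sokota et al. (2023) showed that an ordinary reinforcement learning update can solve two-player zero-sum games. Their algorithm, magnetic mirror descent (MMD), improves the policy against the current action values while pulling it toward a fixed magnet. They proved that its last iterate converges however weak the pull is. Their experiments suggested that the principle reaches beyond the proof: gradient ascent on softmax logits with weight decay also appeared to converge, as did a behavioral-form variant.

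This raises the question of which parts of MMD are needed. Perhaps any reasonable policy improvement rule becomes a game solver once it is given a magnet. Local analysis supports this view, because with any symmetric positive definite preconditioner and any strongly convex regularizer, an interior regularized equilibrium is locally stable.

We answer the question for learners that keep no state besides the policy and whose expected update is affine in the action values. Affinity is automatic for rules that learn from one sampled win or loss at a time. Under the regularity conditions of Assumption 2.2, and at fixed temperature, there are two possibilities (Theorem 3.1). Either the learner is MMD, with the gradient of the regularizer generalized to a monotone operator, or some symmetric zero-sum game with private types makes its shared-policy self-play cycle forever. No Lyapunov function, regret bound, or gradient structure is assumed. Convergence alone forces the mirror map to exist.

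The difficulty is that a zero-sum game is a weak adversary. It is static and linear, and it cannot choose the values that a learner sees. Our proof turns additional types into a bank of oscillators that acts on the other types as friction and as a programmed initial push. The friction confines play to a plane, and in that plane any departure from MMD can be used to build a trapping ring.

These games may have very many types, and their cycles may have low exploitability. We therefore give a second construction for gradient methods whose metric is not a Hessian (Theorem 3.4). It uses small games and has constant exploitability, but we do not show that its orbits attract.

## 2 Background

Section 2.1 describes the games and Section 2.2 the learners. Section 2.3 defines the notion of failure that we use.

### 2.1 Problem Settings and Solution Concepts

Let $P\subset\mathbb R^d$ be a polytope with nonempty interior $X$. Its points are policies and its vertices are deterministic policies. For $n$ actions, $P$ is the simplex, in the coordinates of the first $n-1$ probabilities. A sequence-form polytope, in coordinates on its affine hull, is also allowed.

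In a *game*, chance independently gives each player a private type from a finite set, with type $j$ having probability $p_j>0$. If types $j$ and $k$ use policies $x,y\in P$, player 2 pays player 1 an amount $u_{jk}(x,y)$ that is affine in each argument. With a simplex and one type per player, this is a matrix game. The *exploitability* of a joint policy is the sum of the two players' gains from best responding.

The *value vector* $q_j\in\mathbb R^d$ is the gradient, in the policy $x_j$ of type $j$, of its owner's expected payoff given that type. On the simplex it lists the action values relative to the last action. Stacking the policies of all types of both players into $x$ gives

$$p_jq_j=(Mx+b)_j,\qquad M^\top=-M. \tag{1}$$

In a symmetric game the players may share one policy, and (1) then holds for the single set of types. Conversely, every map $q=Mx+b$ on $P^N$ with $M$ skew-symmetric arises in this way. Take $N$ equally likely types and

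$$u_{jk}(x,y)=N\,x\cdot M_{jk}y+b_j\cdot x-b_k\cdot y. \tag{2}$$

### 2.2 Learners

**Definition 2.1.** A *learner* is a pair of $C^\infty$ maps $K\colon X\to\mathbb R^{d\times d}$ and $m\colon X\to\mathbb R^d$. At temperature $\alpha>0$ and value vector $q$, it moves according to

$$\dot x=K(x)q+\alpha m(x).$$

This is the small-step limit of an expected update. For example, suppose a rule samples an action $a$, observes a win or a loss, and adds $\eta\,U(x,a,\text{outcome})$ to its policy. Whatever $U$ is, the expected update is affine in the win probabilities. It has the form above if it is smooth and a common shift of the values does not affect it. We do not require $K$ to be symmetric or $m$ to come from a penalty.

**Assumption 2.2.**

- **(A1)** $q\cdot K(x)q>0$ for all $x\in X$ and $q\ne0$. We write $G=K^{-1}$ and $R=-Gm$.
- **(A2)** $K(x)\to0$ as $x$ tends to a vertex, and bounded values cannot drive $x$ to $\partial P$ in finite time.
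- **(A3)** There is a *magnet* $\rho\in X$ with $m(\rho)=0$ at which $K(\rho)$ and $DR(\rho)$ are symmetric positive definite. Moreover, $R(x)\cdot(x-\rho)\to+\infty$ as $x\to\partial P$.

The learner can now be written as $G(x)\dot x=q-\alpha R(x)$, so $\alpha R(x)$ is the value vector that holds it at $x$. Condition (A1) says that the response to values points uphill. Condition (A2) says that a deterministic policy receives no learning signal and that the dynamics are well defined. Condition (A3) says that the magnet attracts and that holding the policy near the boundary takes unbounded values. The symmetry in (A3) is required at one point only. It is automatic when $\rho$ is uniform and the learner ignores action labels.

**Definition 2.3.** A learner is an *MMD learner* if $G=\nabla^2\psi$ for a convex $\psi$, and $R$ is monotone: $(R(x)-R(y))\cdot(x-y)\ge0$ for all $x,y\in X$.

When $R=\nabla g$, this is the small-step limit of Algorithm 3.1 of Sokota et al. (2023), with mirror map $\psi$ and convex regularizer $g$. We write $B_\psi(u;x)=\psi(u)-\psi(x)-\nabla\psi(x)\cdot(u-x)$.

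### 2.3 Self-Play and Robust Cycling

In *self-play*, every type runs the learner on its own value vector. Let $\mathbf G(x)=\operatorname{diag}(p_jG(x_j))$ and $\mathbf R(x)=(p_jR(x_j))_j$. By (1), self-play is the system

$$\mathbf G(x)\dot x=Mx+b-\alpha\mathbf R(x). \tag{3}$$

A *$\delta$-trajectory* of a system $\dot x=F(x)$ is an absolutely continuous path with $|\dot x-F(x)|\le\delta$ almost everywhere.

**Definition 2.4.** A system on $X^N$ *cycles robustly from $x^\circ$* if there are $\delta,c,t_0>0$, a compact set $\Gamma\subset X^N$, and an affine map $z$ into $\mathbb R^2$ with the following property. Every $\delta$-trajectory starting within $\delta$ of $x^\circ$ stays in $\Gamma$, satisfies $|z(x(t))|\ge c$ for $t\ge t_0$, and has $\arg z(x(t))\to\infty$.

Thus an open set of initial policies fails to converge, and no small correction to the updates can repair this.

## 3 Algorithms and Theory

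Section 3.1 states the classification. Section 3.2 applies it to specific algorithms, and Section 3.3 treats the rate. Proofs are in Appendix A.

### 3.1 Convergence Analysis

**Theorem 3.1.** *Fix a learner satisfying Assumption 2.2 and a temperature $\alpha>0$.*

*(a) Suppose it is an MMD learner. Then in every game, self-play has a rest point and does not cycle robustly from any point. If $R$ is strictly monotone, which is automatic when the learner is real-analytic, the rest point is unique and every trajectory converges to it.*

*(b) Suppose it is not an MMD learner. Then there is a symmetric game with equally likely types in which shared-policy self-play cycles robustly from $(\rho,\dots,\rho)$. Its payoffs lie in $[-1,1]$ when $\alpha$ is sufficiently small.*

*In particular, a real-analytic learner converges in every game if and only if it is an MMD learner.*

Part (b) also defeats two separate learners with exact values, since they remain equal if they start equal. Because the cycling is robust, it passes to discrete and sampled updates.

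**Corollary 3.2.** *In the game of Theorem 3.1(b), let $F$ be the self-play field, start at $(\rho,\dots,\rho)$, and iterate*

$$x_{t+1}=x_t+\eta_t\big(F(x_t)+e_t+n_t\big)$$

*with deterministic stepsizes $\eta_t>0$ satisfying $\sum_t\eta_t=\infty$. Suppose the $n_t$ are martingale differences. Suppose also that $|e_t|/\eta_t$ and the conditional variance of $n_t$ are bounded while $x_t$ is in any given compact subset of $X^N$.*

*There are $\eta_*,C>0$ such that, if $\sup_t\eta_t\le\eta_*$, the iterates fail to converge with probability at least $1-C\sum_t\eta_t^2$. Without noise, they fail to converge for every such schedule.*

The usual route to solving zero-sum games goes from low regret to equilibrium. For our learners, the implication also runs backward: avoiding cycles against oneself forces a guarantee against every adversary.

**Corollary 3.3.** *Suppose a learner satisfies Assumption 2.2 and, at some temperature, cycles robustly in no game. Then it has a mirror map $\psi$, and for every $\alpha>0$, bounded signal $q(t)$, and $u\in X$,*

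$$\int_0^Tq\cdot(u-x)\,dt\le B_\psi(u;x(0))+\alpha T\,|R(u)|\operatorname{diam}P .$$

Applied at a rest point, this inequality shows that the exploitability of MMD's rest points vanishes as $\alpha\to0$, uniformly over games with bounded payoffs. Without a mirror map, the error need not vanish.

**Theorem 3.4.** *Suppose $K$ is symmetric, satisfies (A1), and tends to zero at a vertex, and suppose $G$ is not a Hessian. Then there is $c>0$, depending only on $K$, with the following property. For every smooth $m$ and all sufficiently small $\alpha$, some game with two types per player and payoffs in $[-1,1]$ has a periodic self-play orbit whose exploitability is at least $c$ at all times.*

### 3.2 Application to Policy Gradient Methods

Theorem 3.1 reduces convergence in all games to two pointwise tests. The tensor $\partial_kG_{ij}$ and the matrix $G$ must be symmetric in all indices, and $DR+DR^\top$ must be positive semidefinite. Natural policy gradient with a KL penalty toward the magnet, in either direction, passes both. The following methods do not.

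**Corollary 3.5.** *Each of these learners satisfies Assumption 2.2 and falls under Theorem 3.1(b).*

*(i) Tabular softmax policy gradient on $n\ge3$ actions, with an entropy bonus or with weight decay on the logits. For this $K$, Theorem 3.4 also holds with $n\times n$ matrix games.*

*(ii) Entropic MMD on $n\ge3$ actions, with its stepsize multiplied by a smooth, bounded, positive, nonconstant function of the policy.*

*(iii) Behavioral-form MMD with action values and uniform magnets, when each player privately chooses to stop or continue and, on continuing, privately chooses among 100 actions.*

Weight decay in (i) is the Euclidean variant of Sokota et al. (2023, Section H.7) with zero magnet, and (iii) is the update in their Section G.4. The first has no mirror map. The second has one, but its magnet term is not monotone.

### 3.3 Optimality of the Rate

For payoffs bounded by $L$, Sokota et al. prove that each MMD step contracts the divergence to the quantal response equilibrium (QRE) by the factor $(1+\alpha^2/L^2)^{-1}$. Methods that keep an extra iterate improve $\alpha^2/L^2$ to order $\alpha/L$ (Cen et al., 2021). The next result shows that differentiable memoryless simultaneous updates cannot do so, even with nonlinear or large steps. Let $\sigma$ be the logistic function.

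**Proposition 3.6.** *Suppose two players with two actions simultaneously apply $C^1$ updates $x\mapsto\Phi_i(x,q)$ satisfying $\Phi_i(\sigma(q/\alpha),q)=\sigma(q/\alpha)$. Then in some game with payoffs in $[-L,L]$, the Jacobian of the joint update at the QRE has spectral radius at least $1-2\alpha^2/(\alpha^2+L^2)$.*

## 4 Related Work

**Regularized Self-Play** Convergence results for regularized dynamics include those of Coucheney et al. (2015), Gao and Pavel (2021), Pérolat et al. (2021), and Sokota et al. (2023). Theorem 3.1(a) uses the standard Bregman argument, and our contribution is part (b). Other positive results use features outside our class: unequal timescales (Zeng et al., 2022; Liu et al., 2024) or a nonlinear response to values (Hofbauer and Sandholm, 2009; Zhang and Stella, 2026). The latter results show why affinity matters.

**Riemannian Dynamics** The closest earlier work is on Hessian metrics. Alvarez et al. (2004) characterize them by the integrability condition behind Bregman Lyapunov functions. Mertikopoulos and Sandholm (2018) prove global convergence results for the associated game dynamics. These works identify when a particular proof applies, whereas we show that convergence itself fails otherwise. Hofbauer and Sandholm (2009) give a cycling example that shows the role of integrability in a different family. Hennes et al. (2020) contrast softmax policy gradient with replicator dynamics. Li et al. (2022) and Ghai et al. (2022) study when reparameterized gradient descent behaves as mirror descent.

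**Passivity and Lossless Approximation** Fox and Shamma (2013) connected learning in games with passivity. Converse results in that theory (Khong and van der Schaft, 2018; Park et al., 2018) allow the environment to have dynamics of its own. Ours must be a fixed zero-sum game played by copies of the learner. The idea of producing friction from oscillators comes from Ford et al. (1965) and Sandberg et al. (2011). We also use standard ideas from averaging, singular perturbation, and the Lyapunov–Schmidt treatment of Hopf bifurcation. Proposition 3.6 is a spectral argument in the spirit of Azizian et al. (2020).

## 5 Conclusion

Among regular memoryless learners that are affine in the values, a mirror map and a monotone magnet are exactly what is needed to avoid robust cycles in zero-sum games with private types. The structure that Sokota et al. used in their proof is therefore necessary. Our negative results concern fixed temperatures and worst-case games. They leave open annealed temperatures and learners with hidden state, such as overparameterized networks or moving magnets (Maidment et al., 2026).

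# Appendix

## A Proofs

### A.1 Supporting Lemmas

Throughout this section Assumption 2.2 holds and $\alpha=1$.

A *segment* is a pair $(c,e)$ with $e\neq0$ and $c+se\in X$ for $|s|\le3$. Its *profiles* are

$$\gamma(s)=e\cdot G(c+se)e>0,\qquad f(s)=e\cdot DR(c+se)e .$$

Replacing $(c,e)$ by $(c+s_0e,\varepsilon e)$ replaces $\gamma(s)$ by $\varepsilon^2\gamma(s_0+\varepsilon s)$, and likewise for $f$. So we may zoom in on any point of any line through $X$.

**Lemma A.1.**

*(a) For every $h\ge0$, some segment has $(f+h\gamma)''>0$ on $[-3,3]$.*

*(b) If $G$ is symmetric, some segment has $\gamma'(0)\gamma'''(0)\ne0$.*

*(c) If $G$ is symmetric and not a Hessian, there are $c,u,w$ with $u\cdot\partial_wG(c)u\ne w\cdot\partial_uG(c)u$.*

*Proof.* (a) On a ray from $\rho$ to the boundary, (A3) gives $\int_0^sf\to\infty$. Hence $f+h\gamma$ is unbounded above on a bounded interval and cannot be concave. Zoom in where its second derivative is positive.

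(b) On a ray toward a vertex, $\gamma\ge|e|^2/\|K\|\to\infty$. So $\gamma'''\ne0$ on some interval, and $\gamma'$ has at most two zeros there.

(c) Let $T(u,v;w)=u\cdot\partial_wG\,v$. If equality always held, polarization would give $2T(u,v;w)=T(u,w;v)+T(v,w;u)$. Permuting the arguments shows that all three terms are equal. Two applications of the Poincaré lemma on the convex set $X$ would then make $G$ a Hessian. ∎

We next study many learners that are forced to move in a common plane. Let $\mathbb D=\{z\in\mathbb R^2:|z|\le3\}$, and let $J$ be the counterclockwise quarter turn. A *planar model* is a finite list of weights $p_j>0$, centers $c_j$, and matrices $B_j\in\mathbb R^{d\times2}$ with $c_j+B_j\mathbb D\subset X$. It defines

$$\bar G(z)=\sum_jp_jB_j^\top G(c_j+B_jz)B_j,\qquad \bar R(z)=\sum_jp_jB_j^\top\big(R(c_j+B_jz)-R(c_j)\big).$$

When $\bar G$ has positive definite symmetric part, consider, for $\omega>0$,

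$$\bar G(z)\dot z=\omega Jz-\bar R(z). \tag{4}$$

A *trapping ring* for (4) is a set $\{v_1\le V\le v_2\}\subset\{0<|z|<3\}$, where $V$ is smooth on $\mathbb D$ and takes a value in $(v_1,v_2)$, such that

- $\dot V>0$ on $\{V=v_1\}$ and $\dot V<0$ on $\{V=v_2\}$, and
- $Jz\cdot\dot z>0$ on the ring.

By compactness, these inequalities survive uniformly small changes of the velocity.

**Lemma A.2.** *If the learner is not an MMD learner, then (4) has a trapping ring for some planar model and some $\omega$.*

*Proof.* It suffices to find a suitable pair $(\bar G,\bar R)$ in the uniform closure $\mathcal C$ of the planar models. The set $\mathcal C$ is a closed convex cone. It is invariant under rotations, by replacing $B_j$ with $B_jQ$, so it contains the rotational average of each of its members. We use two kinds of members.

*Constant members.* Take weight $\varepsilon^{-2}$ and matrix $\varepsilon B$, and let $\varepsilon\to0$. This gives $(B^\top G(c)B,\ B^\top DR(c)Bz)\in\mathcal C$. Averaging with $B=(e,0)$ shows that

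$$(I,\ hz)\in\mathcal C\quad\text{for}\quad h=\frac{e\cdot DR(c)e}{e\cdot G(c)e}. \tag{5}$$

Taking $c=\rho$ gives such a member with $h=h_0>0$.

*Segment members.* A segment, with $B=(e,0)$, gives $\bar G=\operatorname{diag}(\gamma(z_1),0)$ and $\bar R=(\int_0^{z_1}f,\,0)$. Define

$$\mathcal Sg(r)=\frac1{2\pi}\int_0^{2\pi}g(r\cos\phi)\sin^2\phi\,d\phi .$$

In the polar frame at radius $r$, the rotational average of this member is

$$\big(\operatorname{diag}(A(r),\mathcal S\gamma(r)),\ \ \mathcal Sf(r)\,z\big),\qquad A>0. \tag{6}$$

The off-diagonal and tangential terms vanish under $\phi\mapsto-\phi$, and the formula for the second component follows by integration by parts. If $g$ is strictly convex, then $g(s)+g(-s)$ increases with $|s|$, so $\mathcal Sg(1)<\mathcal Sg(2)$.

**Case 1: $R$ is not monotone.** Then $e\cdot DR(c)e<0$ somewhere, so (5) provides both signs of $h$. Take (6) with $f$ strictly convex, by Lemma A.1(a). Add members of the form (5) so that $\bar R=h(r)z$ with $h(1)<0<h(2)$. The matrix $\bar G$ is positive and diagonal in the polar frame. Thus $\dot r$ has the sign of $-h(r)$ and $\dot\phi>0$, so $\{1\le r\le2\}$ is a trapping ring.

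**Case 2: $G(c)$ is not symmetric for some $c$.** Choose $B$ so that $B^\top G(c)B$ is not symmetric. After averaging and scaling, the constant member becomes

$$(I+\kappa J,\ h_1z+h_2Jz), \tag{7}$$

with $\kappa\ne0$. Swapping the columns of $B$ if needed makes $\kappa>0$.

Take a segment with $f+h_0\gamma$ strictly convex, and add $p$ times (6) to $(I,h_0z)$. The sum has the form $(\operatorname{diag}(\tilde A,\tilde C),\tilde hz)$, where

$$\tilde C\tilde h=h_0+p\,\mathcal S(f+h_0\gamma)+O(p^2).$$

Fix a small $p>0$ and then $\lambda>0$ with $(\tilde C\tilde h)(1)<\lambda\kappa<(\tilde C\tilde h)(2)$. Add $\lambda/\omega$ times (7). Solving the $2\times2$ system (4) gives, uniformly on $1\le r\le2$ as $\omega\to\infty$,

$$\dot r\to\frac{r(\lambda\kappa-\tilde C\tilde h)}{\tilde A\tilde C},\qquad\frac{\dot\phi}{\omega}\to\frac1{\tilde C}.$$

So $\{1\le r\le2\}$ is a trapping ring for large $\omega$.

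**Case 3: $G$ is symmetric but not a Hessian.** We build a trapping ring for $\bar G\dot z=Jz$. Taking $\omega$ large then makes $\bar R$ negligible. The plan is to make two closed orbits lean in opposite directions, so that the non-Hessian part adds energy on the inner one and removes it on the outer one.

Let $\mu_\gamma(r)=\int_0^{2\pi}\gamma(r\cos\phi)\cos\phi\sin^2\phi\,d\phi$. Consider the vectors $(\mu_\gamma(1),\mu_\gamma(2))$ as $\gamma$ ranges over finite positive combinations of profiles. They form a linear subspace, since replacing $e$ by $-e$ negates $\mu_\gamma$. Zooming in on the segment of Lemma A.1(b) gives, up to a positive factor,

$$\mu(r)=k_1\varepsilon r+k_3\varepsilon^3r^3+O(\varepsilon^5),\qquad k_1k_3\ne0 .$$

A functional vanishing on the subspace therefore vanishes on both $(1,2)$ and $(1,8)$. So the subspace is $\mathbb R^2$, and we can fix a combination $\gamma$ with $\mu_\gamma(1)>0>\mu_\gamma(2)$.

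For small $p>0$, set

$$H=I+p\operatorname{diag}(\gamma(z_1),0),\qquad V=\tfrac12|z|^2+p\,v(z_1),\qquad v(s)=\int_0^st\gamma(t)\,dt .$$

The matrix $H$ is the first component of a member of $\mathcal C$, and $\nabla V=Hz$. The field $F_0=H^{-1}Jz$ conserves $V$ and turns counterclockwise.

For $r\in\{1,2\}$, the region $\mathbb D_r=\{V\le r^2/2\}$ is symmetric in $z_2$. Its boundary has polar radius $r-p\,v(r\cos\phi)/r+O(p^2)$. Integrating by parts gives

$$\iint_{\mathbb D_r}z_1\,dz=-p\,r^3\mu_\gamma(r)+O(p^2).$$

Fix $p$ so that this is negative for $r=1$ and positive for $r=2$.

Take $c,u,w$ from Lemma A.1(c), and let $B=(u,w)$ and $G_\varepsilon(z)=B^\top G(c+\varepsilon Bz)B$. For small $\varepsilon$, this is the first component of a planar model. Because $G_\varepsilon$ is symmetric, the one-form $z\cdot G_\varepsilon\,dz$ has exterior derivative

$$\big(\varepsilon(\beta_1z_1+\beta_2z_2)+O(\varepsilon^2)\big)\,dz_1\wedge dz_2,\qquad\beta_1=w\cdot\partial_uG(c)u-u\cdot\partial_wG(c)u .$$

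Choose the sign of $w$ so that $\beta_1>0$. By Green's theorem, we can fix $\varepsilon>0$ so that $-\oint_{\partial\mathbb D_r}z\cdot G_\varepsilon\,dz$ is positive for $r=1$ and negative for $r=2$. Equivalently, the time averages $\bar g_r$ of $g=-z\cdot G_\varepsilon F_0$ over these two orbits of $F_0$ satisfy $\bar g_1>0>\bar g_2$.

Solve $F_0\cdot\nabla W=\bar g_r-g$ along each orbit, and extend $W$ smoothly to $\mathbb D$. Let $\bar G=H+\tau G_\varepsilon$. Along $\bar G\dot z=Jz$ we have $\dot V=-\tau z\cdot G_\varepsilon\dot z$, and hence

$$\tfrac{d}{dt}(V+\tau W)=\tau(g+F_0\cdot\nabla W)+O(\tau^2).$$

On the level set $\{V+\tau W=r^2/2\}$ this equals $\tau\bar g_r+O(\tau^2)$. For small $\tau>0$, the set $\{1/2\le V+\tau W\le2\}$ is a trapping ring. ∎

The next lemma enforces the planar constraint by friction. For the rest of this section, $\mathbf G$ and $\mathbf R$ have unit weights.

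**Lemma A.3.** *If some planar model has a trapping ring, then there are $N$, a skew-symmetric $M_0$, a symmetric positive definite $\Sigma$, and $b_0$ such that*

$$\mathbf G(x)\dot x=M_0\xi+b_0-\Sigma\xi-\mathbf R(x),\qquad\xi=x-(\rho,\dots,\rho), \tag{8}$$

*cycles robustly from some $x^\circ\in X^N$.*

*Proof.* Perturb the weights to be rational. Multiply them and $\omega$ by a common integer, and repeat entries, so that all weights equal one. Stack the centers into $c$ and the matrices into $B$, which has rank two. Put

$$B^+=(B^\top B)^{-1}B^\top,\qquad z=B^+(x-c),\qquad w=(I-BB^+)(x-c).$$

For large $\Lambda$, consider

$$\mathbf G(x)\dot x=\omega(B^+)^\top Jz-\Lambda w-\mathbf R(x)+\mathbf R(c). \tag{9}$$

Fix a compact tube $\{|z|\le3,\ |w|\le w_0\}\subset X^N$. Constants below are independent of $\Lambda$ and of $\delta\le1$. In the tube, (A1) shows that a $\delta$-trajectory satisfies

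$$w\cdot\dot w=w\cdot\dot x\le-k\Lambda|w|^2+C|w|$$

for some $k>0$. So the bound $|w|\le C/(k\Lambda)$ persists, and under this bound $|\dot x|=O(1)$.

Let $\Theta(z)=\bar G(z)^{-1}B^\top\mathbf G(c+Bz)$ and $\tilde z=z+\Theta(z)w$. Since $\Theta B=I$,

$$\dot{\tilde z}=\Theta(z)\dot x+O(1/\Lambda).$$

Multiplying (9) by $B^\top$ removes the term $\Lambda w$. It follows that

$$\dot{\tilde z}=\bar G(\tilde z)^{-1}\big(\omega J\tilde z-\bar R(\tilde z)\big)+O(1/\Lambda+\delta).$$

Let $x^\circ=c+Bz^\circ$, where $v_1<V(z^\circ)<v_2$. For large $\Lambda$ and then small $\delta$, the path $\tilde z$ stays in the ring and has angular velocity bounded below. Since $|z-\tilde z|=O(1/\Lambda)$, the trajectory stays in the tube and $z$ winds forever.

Finally, add $-\sigma_0\xi$ to the right side of (9), with $\sigma_0>0$ small enough to be absorbed by halving $\delta$. The result has the form (8), with $M_0=\omega(B^+)^\top JB^+$ and $\Sigma=\Lambda(I-BB^+)+\sigma_0I$. ∎

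System (8) is not self-play, because $\Sigma$ is not skew-symmetric. It also starts from the wrong point. Additional types solve both problems.

**Lemma A.4.** *If (8) cycles robustly from some point, then there are a skew-symmetric $M$ and a vector $b$, on a larger set of types, for which $\mathbf G\dot x=Mx+b-\mathbf R(x)$ cycles robustly from $(\rho,\dots,\rho)$.*

*Proof.* Call the original $N$ types *active*, and let $D=Nd$.

*Step 1: steering.* Choose a smooth path in $X^N$ from $(\rho,\dots,\rho)$ to $x^\circ$ over times $[0,1]$, whose velocity at both ends agrees with (8). It solves (8) with an extra continuous force $\varphi(t)$ on the right side, where $\varphi(0)=\varphi(1)=0$. Set $\varphi=0$ for $t>1$.

Grönwall's inequality on $[0,1]$, followed by robust cycling, gives $\delta_1,\ell>0$ with the following property. Suppose a path solves the forced system with errors at most $\delta_1$ in its initial point, its force, and its velocity. Then it stays in a fixed compact set, has speed at most $\ell$, and eventually winds as in Definition 2.4. It remains to generate the force $\varphi-\Sigma\xi$ to within $\delta_1$.

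*Step 2: linear oscillators.* By (A3), there is an invertible $E$ with $E^\top G(\rho)E=I$ and $E^\top DR(\rho)E=\operatorname{diag}(a_1,\dots,a_d)$, where all $a_i>0$. Write $a=a_1$. For $k=0,\dots,n$, let $\nu_k=2\pi k/T$ and $\beta_k>0$, and let $U_k,V_k\in\mathbb R^D$ solve

$$\dot U_k=-aU_k-\nu_kV_k+\sqrt{\beta_k}\,\Sigma^{1/2}\xi,\qquad\dot V_k=-aV_k+\nu_kU_k. \tag{10}$$

Their output is

$$Y=-\sum_k\sqrt{\beta_k}\,\Sigma^{1/2}U_k=e^{-at}\pi(t)-\Sigma\int_0^t\chi(s)\xi(t-s)\,ds,$$

where $\chi(s)=e^{-as}\sum_k\beta_k\cos\nu_ks$. By choosing the initial values $U_k^0,V_k^0$, we can make $\pi$ any $\mathbb R^D$-valued trigonometric polynomial with frequencies $\nu_k$.

Choose the $\beta_k$ so that $\sum_k\beta_k\cos\nu_ks$ is a multiple of the Fejér kernel of period $T$, normalized by $\int_0^\infty\chi=1$. Then $\chi\ge0$. As $n\to\infty$, its mass concentrates at $0,T,2T,\dots$ in the proportions $\frac12,e^{-aT},e^{-2aT},\dots$. Therefore

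$$\limsup_{n\to\infty}\int_0^\infty s\chi(s)\,ds\le2\sum_{j\ge1}jTe^{-ajT}.$$

Let $\pi$ be the Fejér mean of the $T$-periodic extension of $e^{at}\varphi(t)$ from $[0,T]$. By Fejér's theorem,

$$\limsup_{n\to\infty}\ \sup_{t\ge0}|e^{-at}\pi(t)-\varphi(t)|\le e^{-aT}\sup|\varphi| .$$

If $\xi$ has speed at most $\ell$, the convolution above differs from $\xi(t)$ by at most $\ell\int s\chi+|\xi(0)|$. We can thus fix $T$, and then $n$, so that every such $\xi$ gives

$$|Y-(\varphi-\Sigma\xi)|\le\delta_1/4+\|\Sigma\|\,|\xi(0)| . \tag{11}$$

*Step 3: oscillators made of types.* Let $\varepsilon^{-2}$ be a large integer. For each of the $2D(n+1)$ scalar coordinates in (10), add a group of $\varepsilon^{-2}$ types. Write each member's policy as $y=\rho+\varepsilon E\zeta$. The group mean of $\zeta$ is

$$\bar\zeta=\varepsilon E^{-1}\sum_{\text{members}}(y-\rho).$$

Define that coordinate of $(U_k,V_k)$ to be its prescribed initial value plus the first entry of $\bar\zeta$.

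Give the active types the values $M_0\xi+b_0+Y$. Give every member of a group the value vector $\varepsilon E^{-\top}g$, where $g\in\mathbb R^d$ is zero outside its first entry. For $U_k$ and $V_k$ respectively, that entry is the corresponding coordinate of

$$-aU_k^0-\nu_kV_k+\sqrt{\beta_k}\,\Sigma^{1/2}\xi\qquad\text{or}\qquad-aV_k^0+\nu_kU_k .$$

The map from $(\xi,\bar\zeta)$ to the active values and the vectors $g$ has a skew-symmetric linear part $S$. Let $\mathcal L$ be the linear part of the map from all policies to $(\xi,\bar\zeta)$. The full value map has linear part $M=\mathcal L^\top S\mathcal L$, which is skew-symmetric.

*Step 4: errors.* On any fixed ball of $\zeta$, a $\delta$-trajectory of the full system satisfies, for each member,

$$\dot\zeta=-\operatorname{diag}(a_i)\zeta+g+O(\varepsilon+\delta/\varepsilon),\qquad\zeta(0)=O(\delta/\varepsilon). \tag{12}$$

Averaging within groups gives (10) with errors of the same order.

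System (10) is exponentially stable, and $\xi$ is bounded because $P$ is. So as long as the errors in (12) are at most one, the vectors $g$ are bounded and every member has $|\zeta|\le Z$, where $Z$ does not depend on the group size. Stability also shows that the errors change $Y$ by $O(\varepsilon+\delta/\varepsilon)$, uniformly in time.

Choose $\varepsilon$ small, and then $\delta$ much smaller. As long as all $|\zeta|\le Z+1$ and $|Y-(\varphi-\Sigma\xi)|\le\delta_1$, Step 1 bounds the active speed by $\ell$. Then (11) and (12) improve these two bounds to $Z$ and $\delta_1/2$. They hold initially, so by continuity they hold forever. Step 1 now gives robust cycling. ∎

### A.2 Proof of Theorem 3.1

*Part (b).* Lemmas A.2–A.4 give $M$ and $b$ for $\alpha=1$, and (2) realizes them as a symmetric game. For general $\alpha$, use $\alpha M$ and $\alpha b$. This rescales time and multiplies the payoffs by $\alpha$.

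*Part (a).* The function $R(x)\cdot(x-\rho)$ is bounded below on $X$ and tends to infinity at the boundary. So $\alpha\mathbf R(x)-Mx-b$ has positive inner product with $x-(\rho,\dots,\rho)$ on the boundary of a slightly shrunken copy of $P^N$. By Brouwer degree it has a zero $x^*$ inside, which is a rest point.

Let $V(x)=\sum_jp_jB_\psi(x_j^*;x_j)$, so that $\nabla V=\mathbf G(x)(x-x^*)$. Since $M$ is skew-symmetric, along (3) we have

$$\dot V=-\alpha\Delta(x),\qquad\Delta(x)=(x-x^*)\cdot(\mathbf R(x)-\mathbf R(x^*))\ge0 .$$

Suppose self-play cycled robustly. Adding $\delta'(x^*-x)$ to its velocity, with $\delta'>0$ small, gives a $\delta$-trajectory, which must stay in $\Gamma$. On $\Gamma$ it satisfies $\dot V\le-k|x-x^*|^2\le-k'V$ for some $k,k'>0$. So it converges, a contradiction.

If $R$ is strictly monotone, $V$ and $\Delta$ are positive away from $x^*$ and nondecreasing along rays from $x^*$. Each is therefore bounded below by a positive constant outside any ball about $x^*$. Trajectories exist for all time by (A2), and $\int\Delta\,dt<\infty$. Hence $\liminf|x-x^*|=0$, so $V\to0$ and $x\to x^*$.

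Finally, suppose $R$ is analytic and monotone but not strictly monotone. Then $e\cdot R(c+se)$ is constant on an interval for some $c$ and $e\ne0$, and so along the whole line in $X$. Comparing $x$ with points on a small sphere of radius $r$ about $c$, monotonicity gives

$$R(x)\cdot(x-c)\ge r|R(x)|-C .$$

By (A3), the right side tends to infinity at the boundary. The left side is bounded on the line, a contradiction. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, take a compact convex neighborhood $\Gamma'\subset X^N$ of $\Gamma$. Let $S_t=\sum_{s<t}\eta_sn_s$, stopped when $x_t$ leaves $\Gamma'$. By Doob's inequality, for any fixed $\delta'>0$ we have $\sup_t|S_t|\le\delta'$ with probability at least $1-C\sum_t\eta_t^2$.

On this event, interpolate $x_t-S_t$ linearly with time increments $\eta_t$. While $x_t\in\Gamma'$, the velocity error of this path is $O(\delta'+\eta_*)$. For small $\delta'$ and $\eta_*$, induction shows that it is a $\delta$-trajectory and that $x_t$ never leaves $\Gamma'$. The path winds forever with $|z|\ge c$, and the iterates remain within $\delta'$ of it. So they do not converge. Without noise, $S_t=0$. ∎

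For Corollary 3.3, Theorem 3.1 shows that the learner is an MMD learner. By monotonicity,

$$\tfrac d{dt}B_\psi(u;x)=(x-u)\cdot(q-\alpha R(x))\le(x-u)\cdot q-\alpha(x-u)\cdot R(u).$$

Integrate and use $B_\psi\ge0$. ∎

### A.4 Proof of Theorem 3.4

**Lemma A.5.** *Let $g_1,g_2$ be smooth symmetric matrix fields near $0\in\mathbb R^D$, with $g_i(0)=I$. For unit vectors $u_1,u_2$, set*

$$a_i=\partial_{u_i}g_i(0)u_i,\qquad\tilde a_i=\nabla(u_i\cdot g_iu_i)(0).$$

*Suppose $a_1\ne\tilde a_1$, and $a_2\cdot w=\tilde a_2\cdot w\ne0$ for some $w\perp u_2$. Then there is $r>0$ such that, for all smooth $R_1,R_2$ and all sufficiently small $\alpha$, the system*

$$g_1(x)\dot x=Ay-\alpha R_1(x),\qquad g_2(y)\dot y=-A^\top x-\alpha R_2(y)$$

*has a nonconstant periodic orbit with $|(x,y)|\ge r/2$, for some $A$ whose singular values lie in $\{1/2,1\}$.*

*Proof.* The difference $a_i-\tilde a_i$ is orthogonal to $u_i$. From now on, replace $a_i$ and $\tilde a_i$ by their projections onto $u_i^\perp$.

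The matrix $a_1\tilde a_2^\top-\tilde a_1a_2^\top$ is nonzero, as it sends $w$ to $(a_2\cdot w)(a_1-\tilde a_1)$. Isometries span all linear maps $u_2^\perp\to u_1^\perp$, so some isometry $Q$ has

$$\ell=a_1\cdot Q\tilde a_2-\tilde a_1\cdot Qa_2\ne0 .$$

Extend $Q$ by $Qu_2=0$ and let $A_0=u_1u_2^\top+\frac12Q$. Choose a smooth path $O_s$ in $SO(D)$ from $I$ to a matrix that equals $-I$ on $u_1^\perp$ and sends $u_1$ to $\pm u_1$. Each $A_s=O_sA_0$ has the same form as $A_0$, with its own value $\ell_s$. Since $a_1$ and $\tilde a_1$ are even in $u_1$, we have $\ell_1=-\ell_0$. We rotate the $x$ coordinates by $O_s$, so that $A=A_0$ is fixed and $g_1,R_1$ depend on $s$.

Let $g=\operatorname{diag}(g_1,g_2)$, $\hat R=(R_1,R_2)$, and $\hat M=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}$. We seek an orbit $rZ(\nu t)$ with $Z$ of period $2\pi$. Introduce an auxiliary scalar $\mu$ and consider

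$$\nu\,g(rZ)Z'=\hat MZ+\mu Z-(\alpha/r)\hat R(rZ). \tag{13}$$

Solutions with $\mu=0$ are orbits of the original system.

The matrix $\hat M$ has simple eigenvalues $\pm i$, and its other eigenvalues are $\pm i/2$. On $2\pi$-periodic functions, the skew-adjoint operator $d/dt-\hat M$ therefore has kernel spanned by

$$Z_0=(u_1\cos t,\,-u_2\sin t)\quad\text{and}\quad Z_0' .$$

Require $Z-Z_0$ to be orthogonal to this kernel. With the last term of (13) absent and $r=0$, the triple $(Z,\nu,\mu)=(Z_0,1,0)$ is a solution. The linearization there is

$$(\tilde Z,\tilde\nu,\tilde\mu)\mapsto\tilde Z'-\hat M\tilde Z+\tilde\nu Z_0'-\tilde\mu Z_0 .$$

By the Fredholm alternative, it is an isomorphism from the constrained $C^1$ space times $\mathbb R^2$ onto $C^0$. The implicit function theorem gives solutions for $\alpha=0$ and small $r$, smooth in $(r,s)$ and with invertible linearization. For each fixed small $r>0$, they continue to small $\alpha$, uniformly in $s\in[0,1]$.

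Set $\alpha=0$ and write $Z=Z_0+r(x_1,y_1)+O(r^2)$. The forcing at order $r$ is proportional to $\sin2t$, so $\nu-1$ and $\mu$ are $O(r^2)$. The components orthogonal to $u_1$ and $u_2$ satisfy

$$x_1'-\tfrac12Qy_1=\tfrac12a_1\sin2t,\qquad y_1'+\tfrac12Q^\top x_1=-\tfrac12a_2\sin2t .$$

Matching coefficients shows that their $\sin2t$ coefficients are $Qa_2/15$ and $Q^\top a_1/15$.

Pairing (13) with $Z$ and integrating over a period gives

$$\mu\int|Z|^2=\nu\int Z\cdot(g(rZ)-I)Z' .$$

The right side vanishes at $Z=Z_0$ for every $r$, because each player retraces a segment. Its leading term is thus $r^2$ times the first variation of $\int Z\cdot(\partial_Zg(0))Z'$. At a path $u_i\theta(t)$, in direction $h(t)$, integration by parts shows that this variation is $\int\theta\theta'\,(\tilde a_i-a_i)\cdot h$. Hence

$$2\pi\mu=\frac{\pi r^2}{30}\Big[-(\tilde a_1-a_1)\cdot Qa_2+(\tilde a_2-a_2)\cdot Q^\top a_1\Big]+O(r^3)=\frac{\pi r^2}{30}\ell_s+O(r^3).$$

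Fix $r$ so small that $\mu$ has opposite signs at $s=0$ and $s=1$, and that $|Z-Z_0|<1/2$ for all $s$. Both facts persist for small $\alpha$. The intermediate value theorem gives an $s$ with $\mu=0$. ∎

*Proof of Theorem 3.4.* Parts (b) and (c) of Lemma A.1 use only the present hypotheses. Give each player two equally likely types, so that each has the metric $\operatorname{diag}(G,G)$ on $X^2$.

For player 1, take $c,u$ from Lemma A.1(c), the base point $x^\circ=(c,c)$, and $u_1$ proportional to $(u,0)$. Then $a_1\ne\tilde a_1$.

For player 2, take a segment $(c',e)$ with $\gamma'(0)\ne0$, the base point $y^\circ=(c',c')$, and $u_2=\lambda(e,2e)$, where $\lambda$ makes it a unit vector in the metric. The vector $w=(2e,-e)$ is orthogonal to $u_2$ in the metric, and

$$a_2\cdot w=\tilde a_2\cdot w=-2\lambda^2\gamma'(0)\ne0 .$$

Choose affine coordinates centered at the base points in which both metrics equal $I$ there, and apply Lemma A.5. Its system is self-play in the game with expected payoff $\frac12x\cdot Ay$. The base points are interior, so exploitability is at least a constant times $|Ay|+|A^\top x|\ge r/4$. The payoffs are bounded uniformly over the possible $A$. Dividing by this bound only rescales $\alpha$, time, and $c$. ∎

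### A.5 Proof of Corollary 3.5

In each example, $K$ is symmetric positive definite and vanishes at the vertices. The logits obey an equation with at most linear growth. So (A1) and (A2) hold.

*(i)* Let $\theta$ be the centered logits and $\Psi=-\sum_a\log x_a$. On tangent vectors, the Euclidean metric of $\theta$ is

$$G=\nabla^2\Psi-\tfrac1n\,d\Psi\otimes d\Psi .$$

For the entropy bonus, $R=\nabla\mathrm{KL}(x\|\rho)$ with $\rho$ uniform, and $R\cdot(x-\rho)\ge\mathrm{KL}(\rho\|x)\to\infty$. For weight decay, $R=\nabla\frac12|\theta|^2$, and

$$R\cdot(x-\rho)=\Big(\tfrac1n\sum_ae^{\theta_a}\Big)\sum_a\theta_a(1-e^{-\theta_a})\to\infty .$$

Both penalties have a nondegenerate minimum at $\rho$, so (A3) holds.

Differentiating $G$ gives

$$u\cdot\partial_wG\,u-w\cdot\partial_uG\,u=\tfrac1n\big[d\Psi(w)\nabla^2\Psi(u,u)-d\Psi(u)\nabla^2\Psi(u,w)\big].$$

At a nonuniform point, $d\Psi\ne0$. Since $n\ge3$, we can choose $u\ne0$ and $w$ with $d\Psi(u)=0\ne d\Psi(w)$. So $G$ is not a Hessian.

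For matrix games, use this point and direction for player 1 in Lemma A.5, and place player 2 at the uniform policy. There $d\Psi=0$, so $\partial G=\nabla^3\Psi$ and $a_2=\tilde a_2$. Take $u_2\propto(1,-1,0,\dots,0)$ and $w=(1,1,-2,0,\dots,0)$. They are orthogonal, and $a_2\cdot w=-2n^3\sum_au_{2,a}^2w_a\ne0$. The proof of Theorem 3.4 now applies with one type per player.

*(ii)* The operator $R$ is unchanged, so (A3) holds. The metric is $G=\phi\nabla^2\psi$, with $\psi$ negative entropy and $\phi$ nonconstant. Choose $u\ne0$ and $w$ with $d\phi(u)=0\ne d\phi(w)$. Then

$$u\cdot\partial_wG\,u-w\cdot\partial_uG\,u=d\phi(w)\nabla^2\psi(u,u)\ne0 .$$

*(iii)* Let $s$ be the probability of continuing, let $\pi$ be the second-stage policy, and put $x=s\pi$. Measure values relative to stopping. In the small-step limit,

$$\tfrac d{dt}\operatorname{logit}s=\pi\cdot q-\alpha\operatorname{logit}s,$$

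and $\pi$ follows the replicator equation with values $q-\alpha\log\pi$. Let $\psi$ be the negative entropy of $(x,1-s)$ and $\mathcal H$ the Shannon entropy. Substitution gives

$$G=\nabla^2\psi,\qquad R=\nabla\psi+\mathcal H(\pi)\mathbf 1 .$$

The function $\mathcal H$ is bounded and is stationary at uniform $\pi$, so (A3) holds with $s=1/2$ and $\pi$ uniform.

Let $\mathcal V=\operatorname{Var}_\pi(\log\pi)$. Consider the tangent vector $v$ given by $\dot s=2s$ and $\dot\pi_a=\pi_a(\log\pi_a+\mathcal H)$. Along it, $\dot{\mathcal H}=-\mathcal V$, and

$$v\cdot DR\,v=\frac{\dot s^2}{s(1-s)}+s\sum_a\frac{\dot\pi_a^2}{\pi_a}+\dot s\dot{\mathcal H}=s\Big(\frac4{1-s}-\mathcal V\Big).$$

Take $s=1/10$ and $\pi=(\frac12,\frac1{198},\dots,\frac1{198})$. Then $\mathcal V=(\log99)^2/4>5>4/(1-s)$, so $R$ is not monotone. ∎

### A.6 Proof of Proposition 3.6

Let $a_i=1-\partial_x\Phi_i(\frac12,0)$. Differentiating the fixed-point identity gives $\partial_q\Phi_i(\frac12,0)=a_i/(4\alpha)$. In matching pennies with payoffs $\pm\lambda$, the QRE is uniform and the Jacobian is

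$$\begin{pmatrix}1-a_1&a_1\lambda/\alpha\\-a_2\lambda/\alpha&1-a_2\end{pmatrix}.$$

Suppose its spectral radius is at most $\varrho<1$ for both $\lambda=0$ and $\lambda=L$. The first case gives $a_i\ge1-\varrho>0$. In the second, the determinant is at most one, so

$$1+\frac{L^2}{\alpha^2}\le\frac1{a_1}+\frac1{a_2}\le\frac2{1-\varrho}.$$

Rearranging gives the claim. ∎
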